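# Federated Learning from Normalization Statistics Alone: Optimal Rates Without Model Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning (FL) competes with information transfer (IT) for uplink spectrum, because every round aggregates a $d$-dimensional vector. Before aggregation, each device reports the mean and variance of its update, and these two scalars are usually treated as free. This paper asks whether the access point (AP) needs the aggregation at all. For smooth, strongly convex losses and full-batch updates, it does not. By choosing the broadcast models at random, the AP can recover any single device's entire gradient to relative accuracy $\zeta$ from $O(\zeta^{-4/3})$ reports. It can then train an $\epsilon$-accurate model in $O(\log(1/\epsilon)+(\Gamma/\epsilon)^{2/3})$ rounds, where $\Gamma$ measures data heterogeneity. The hidden factors are polynomial in the dimension, the condition number, and the number of devices. With one local step per round, we prove that both exponents are optimal and that every deterministic AP needs exponentially many rounds in $d$, even for homogeneous data. The results turn a known uniqueness theorem, that a convex function is determined by the norm of its gradient, into a tight complexity bound.

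## I. Introduction

Over-the-air computation lets many devices upload their model updates on the same radio resources [1]. Training still consumes much spectrum, since each model entry occupies one resource block (RB) in each round. Lin, Liu, and Zhang [2] studied this cost in their coexisting federated learning and information transfer (CFLIT) framework. Their design reserves $dT$ RBs for aggregation, with $T$ of order $1/\epsilon$, and gives the remaining RBs to IT devices.

The protocol of [2] has a second uplink. For power control, each device sends the AP the mean and variance of the entries of its update. The cost of these reports is neglected, and the same step appears in earlier and recent designs [3], [4]. Unlike the aggregated signal, the reports arrive separately from each device. This raises a question: *how much can the AP learn from the reports if it gives every aggregation RB to IT?*

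Two lines of research bear on this question. The reports reveal the norm of each local gradient, and the first line shows that such norms determine convex functions. Boulmezaoud, Cieutat, and Daniilidis [5] proved that two $C^2$ convex functions that are bounded below and have equal gradient norms everywhere differ by a constant. The result was extended to nonsmooth functions in [6] and made stable in [7]. These theorems use the norm at a continuum of points and give no query bound. Numerical methods from shape from shading [8], [9] do solve the underlying eikonal equation, but on grids whose size is exponential in $d$.

The second line is optimization from scalar feedback. Function values or freely chosen directional derivatives permit linear convergence [10], because they determine the gradient locally. Gradient norms do not: for example, all linear functions of unit slope have the same gradient norm. Moreover, the norms of the local gradients at a point do not determine the norm of their sum. To our knowledge, neither a query bound polynomial in $d$ nor a matching lower bound was known for this problem.

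The main contributions are as follows.

- *Recovery of individual gradients:* We give a randomized algorithm that recovers a device's gradient at any chosen point to relative accuracy $\zeta$ in $O(\zeta^{-4/3})$ rounds. The devices send only their usual two statistics.

- *Optimal learning rate without aggregation:* For heterogeneous data and $d\ge3$, the minimax number of rounds is $\Theta(\epsilon^{-2/3})$, with no logarithmic gap. For homogeneous data, $O(\log(1/\epsilon))$ rounds suffice.

- *Necessity of randomization:* Our algorithm needs polynomially many rounds in $d$, whereas every deterministic algorithm needs exponentially many.

Several tools come from earlier work. The link between gradient flows and the second-order dynamics generated by the squared gradient norm is from [5]. The exponent $2/3$, and the use of random bumps in the converse, go back to Bakhvalov's analysis of randomized integration [11]. Evaluating a gradient at a random point of a momentum step is an idea from nonsmooth optimization [12], [13], where randomization is also known to be necessary [14].

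Section II formulates the problem. Section III presents the algorithm and its convergence analysis. Section IV gives the lower bounds, and Section V concludes. All results are analytical.

*Notations*: $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\kappa=L/\mu$ is the condition number. $C$ denotes an absolute constant, and $\Pi$ denotes a positive factor of at most $(2d\kappa)^C$. Both may change between occurrences.

## II. System Model and Problem Formulation

### A. FL Model

There are $K$ devices with local losses $F_k:\mathbb R^d\to\mathbb R$ and positive weights $\rho_k$ summing to one. The global loss $F=\sum_k\rho_kF_k$ has minimizer $w^*$ and minimum $F^*$. The minimum of $F_k$ is $F_k^*$.

**Assumption 1:** *Each $F_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.*

**Assumption 2:** *The heterogeneity and the initial gap satisfy*
$$F^*-\sum_k\rho_kF_k^*\le\Gamma,\qquad F(0)-F^*\le E_0.$$

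The heterogeneity measure is the one used in [2]. The AP knows $\mu,L,\Gamma,E_0$ and the weights. We assume neither bounded gradients nor continuous Hessians.

### B. Reporting Model

In each round the AP broadcasts a model $w$. Device $k$ takes one full-batch step with a known learning rate $\lambda$, obtaining $\Delta_k=-\lambda\nabla F_k(w)$. It reports
$$\overline\Delta_k=\frac1d\sum_i\Delta_k[i],\qquad \nu_k^2=\frac1d\sum_i\big(\Delta_k[i]-\overline\Delta_k\big)^2 .$$
Since $|\Delta_k|^2=d(\nu_k^2+\overline\Delta_k^2)$, the report is equivalent to the pair
$$\mathbf 1^T\nabla F_k(w),\qquad|\nabla F_k(w)|.\tag{1}$$
The vector $\Delta_k$ is never transmitted.

### C. Problem Formulation

***Definition 1*** *(aggregation-free scheme).* A $T$-round aggregation-free scheme broadcasts at most $T$ models and outputs a model $\hat w$. Each of these may depend on earlier reports and on the AP's own randomness.

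We study
$$\text{(P1):}\qquad T^*(\epsilon)=\min\Big\{T:\ \text{some $T$-round scheme has }\ \sup\,\mathbb E[F(\hat w)-F^*]\le\epsilon\Big\},$$
where the supremum is over all losses satisfying Assumptions 1 and 2. Computation at the AP is not counted.

## III. Gradient Recovery and Convergence Analysis

We first recover one gradient of one device. We then use this procedure inside gradient descent.

### A. Preliminaries

Fix $k$ and $w$. One round gives $|\nabla F_k(w)|$, which we may assume is nonzero. Choose $N_0$ between this norm and twice this norm, and set
$$f(x)=LN_0^{-2}F_k(w+N_0x/L),\qquad g=\tfrac12|\nabla f|^2 .$$
Each round evaluates $g$ at one point, and the target is $\nabla f(0)$. In Sections III-A and III-B and Appendices A and B, we use this normalization, so that $L=1$, $\mu=1/\kappa$, and $|\nabla f(0)|\le1$.

Let $x_*$ be the gradient flow, given by $x_*'=-\nabla f(x_*)$ and $x_*(0)=0$. It is bounded and its speed is nonincreasing, so $|x_*'|\le1$. If $f$ were $C^2$, we would have $\nabla f(0)=\int_0^\infty\nabla g(x_*(t))\,dt$. The AP does not know the flow, so it searches for it among all paths.

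Put $a=\mu/100$. Equip functions $z:[0,\infty)\to\mathbb R^d$ with the Hilbert norm $\|z\|^2=\int_0^\infty e^{-at}|z(t)|^2dt$. Define an operator and its adjoint by
$$\mathcal Az(t)=\int_0^te^{-(t-s)}z(s)\,ds,\qquad \mathcal A^*z=\int_0^\infty z(s)\,q_s\,ds,$$
where $q_s(t)=e^{-(1+a)(s-t)}$ for $t\le s$ and $q_s(t)=0$ otherwise. Both operators have norm at most one, for $\|\cdot\|$ and for the supremum norm $\|\cdot\|_\infty$.

A function $z$ describes the path $x=\mathcal Az$, which satisfies $x(0)=0$ and $x'=z-x$. Its residual is
$$r(z)=x'+\nabla f(x)=z-\big(x-\nabla f(x)\big).$$
The map $x\mapsto x-\nabla f(x)$ is $(1-\mu)$-Lipschitz, so
$$\mu\|z-\tilde z\|\le\|r(z)-r(\tilde z)\|\le2\|z-\tilde z\|.\tag{2}$$
The residual vanishes at $z_*=x_*'+x_*$. Therefore
$$\|x-x_*\|\le\kappa\|r(z)\|,\qquad\|x'-x_*'\|\le2\kappa\|r(z)\|.\tag{3}$$

### B. Path-Based Recovery Algorithm

The AP cannot evaluate $r$, but it can estimate the gradient of $\frac12\|r\|^2$. Given a bounded $z$ and a resolution $\delta\in(0,1]$, it proceeds as follows.

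1. *Finite differences:* Draw $u$ uniformly from $[-1,1]^d$. Let $u^{j\pm}$ be $u$ with its $j$-th entry replaced by $\pm1$. For a function $\phi$, define
$$(\mathcal D\phi)_j(x)=\frac{\phi(x+\delta u^{j+})-\phi(x+\delta u^{j-})}{2\delta}.$$

2. *Stratified sampling:* Let $J=\lceil\frac2a\ln\frac{2+\|z\|_\infty}{\delta}\rceil$. For $0\le l<J$, divide $[l,l+1)$ into $\lceil\delta^{-1}+\delta^{-4/3}e^{-al/6}\rceil$ equal cells. In each cell $I$, of length $h_I$, draw an independent uniform time $s_I$.

3. *Estimation:* Using $2d$ rounds per cell, compute the functions
$$\hat P=\sum_Ih_I\,\mathcal Dg(x(s_I))\,q_{s_I}-(1+a)\mathcal A^*x',\qquad \hat G=x'+\hat P.\tag{4}$$

This takes at most $\Pi(J/\delta+\delta^{-4/3})$ rounds.

Let $f_\delta(x)=\mathbb Ef(x+\delta u)$. This function is $C^2$, and its Hessian $H_\delta$ satisfies $\mu\mathrm I\preceq H_\delta\preceq\mathrm I$. With $r=r(z)$, define
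$$G_\delta(z)=r-\mathcal A^*\big[(\mathrm I-H_\delta(x))\,r\big].$$

**Lemma 3.1:** *There is an absolute constant $C_0\ge1$ such that, with $\Lambda=C_0d\kappa^2$,*
$$\|\mathbb E\hat G-G_\delta(z)\|\le a\|r\|+\Pi\delta,\tag{5}$$
$$\mathbb E\|\hat G\|^2\le\Lambda\|r\|^2+\Pi\delta^2,\tag{6}$$
$$\mathbb E|\hat P(0)-\nabla f(0)|^2\le\Pi(\|r\|^2+\delta^2),\tag{7}$$
$$\|\hat G\|_\infty\le\Pi(1+\|z\|_\infty).\tag{8}$$
*These bounds also hold if each evaluation of $g$ has an arbitrary error of at most $\delta^2$.*

*Proof:* See Appendix A. ∎

The function $\frac12\|r\|^2$ need not be differentiable. We minimize it by a momentum method that samples a random point of each step.

---
**Algorithm 1** Path-Based Gradient Recovery

1. **Input:** the number of iterations $n$.
2. **Initialization:** $z_0=m_0=0$; $\eta=\mu^2/(1600\Lambda)$; $\alpha=\eta\mu/(16\Lambda)$; $\vartheta=\eta\mu/8$; $\delta_i=(1-\vartheta)^{i/2}$.
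3. **For** $i=0,\dots,n-1$:
   - Draw $\upsilon_i$ uniformly from $[0,1]$.
   - Compute $\hat G_i$ by (4) at $z_i+\upsilon_im_i$ with resolution $\delta_i$.
   - Set $z_{i+1}=z_i+m_i$ and $m_{i+1}=(1-8\eta)m_i-\alpha\hat G_i$.
4. **Output:** $\hat p=N_0\hat P(0)$, with $\hat P$ computed at $z_n$ with resolution $\delta_n$.
---

**Lemma 3.2:** *The iterates satisfy $\mathbb E\|r(z_i)\|^2\le\Pi\delta_i^2$ for all $i$.*

*Proof:* See Appendix B. ∎

### C. Convergence Result

**Theorem 3.1:** *Suppose Assumption 1 holds. For every $k$, $w$, and $\zeta\in(0,1]$, Algorithm 1 with a suitable $n$ uses at most $\Pi\zeta^{-4/3}$ rounds and achieves*
$$\mathbb E|\hat p-\nabla F_k(w)|^2\le\zeta^2|\nabla F_k(w)|^2 .$$

*Proof:* By (7) and Lemma 3.2, the relative mean squared error is at most $\Pi\delta_n^2$. Take the first $n$ for which this bound is at most $\zeta^2$. Then $\delta_n\ge\zeta/\Pi$.

By (8), the quantity $1+\|z_i\|_\infty+\|m_i\|_\infty$ grows by a factor of at most $\Pi$ per iteration. Since $i\le(2/\vartheta)\ln(1/\delta_i)$, iteration $i$ always has $J\le\Pi(1+\ln(1/\delta_i))$. It therefore uses at most $\Pi\delta_i^{-4/3}$ rounds. Summing this geometric sequence over $i\le n$ proves the claim. ∎

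**Corollary 3.1:** *For $0<\epsilon\le E_0$,*
$$T^*(\epsilon)\le\Pi K\left[1+\ln\frac{E_0}{\epsilon}+\Big(\frac\Gamma\epsilon\Big)^{2/3}\right].\tag{9}$$

*Proof:* Start at $w_0=0$, and put
$$E_t=\Big(1-\frac1{2\kappa}\Big)^tE_0,\qquad \zeta_t^2=\frac{E_t}{2\kappa(E_t+\Gamma)}.$$
Recover each $\nabla F_k(w_t)$ to relative accuracy $\zeta_t$. Write the weighted sum of the estimates as $\nabla F(w_t)+v_t$, and take a gradient step of size $1/L$ with it. Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac{|\nabla F(w_t)|^2}{2L}+\frac{|v_t|^2}{2L}.$$
We have $|\nabla F|^2\ge2\mu(F-F^*)$ and $\sum_k\rho_k|\nabla F_k|^2\le2L(F-F^*+\Gamma)$. Hence $e_t=\mathbb E[F(w_t)-F^*]$ satisfies
$$e_{t+1}\le(1-1/\kappa)e_t+\zeta_t^2(e_t+\Gamma),$$
and $e_t\le E_t$ follows by induction. Stop once $E_t\le\epsilon$. The number of rounds is at most $\Pi K\sum_{t:E_t>\epsilon}\big(1+(\Gamma/E_t)^{2/3}\big)$, which gives (9). ∎

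**Remark 3.1:** The result does not depend on infinite-precision reports. Lemma 3.1 tolerates an error $\delta_n^2$, and every queried value of $g$ is at most $\Pi^{n+1}$. Thus $\Pi\ln(2/\zeta)$ significant bits per report suffice. The same tolerance covers $\tau>1$ full-batch local steps if the AP sets $\lambda$ small enough, because $-\Delta_k/(\lambda\tau)$ equals $\nabla F_k(w)$ up to relative error $\lambda\tau L$ when $\lambda\le1/L$.

**Remark 3.2:** If reports are free and may be requested without aggregation, every RB can be given to IT at any target accuracy. A coexistence model must therefore charge for the reports or limit them. The reports also expose what aggregation hides. They reveal individual gradients, and (9) applied to one device recovers its local minimizer at a linear rate. Other attacks by a server that chooses its broadcasts are known [15], but the present one never observes an aggregate.

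## IV. Performance Limits

### A. Randomized Schemes

We construct losses whose gradient at one point depends on the sum of $n$ signs, although each report reveals at most one sign.

Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi'(0)=1$. Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with integral one. For $\sigma\in\{\pm1\}^n$ and $c>0$, put $\delta=n^{-3/4}$ and $Z=n^{-1/2}\sum_l\sigma_l$. In polar coordinates $(R,\theta)$ on $\mathbb R^2$, with $|\theta|\le\pi$, define
$$b(R)=\frac cn\sum_{l=1}^n\sigma_l\,\varphi\big(n(R-1)-l+1\big),\qquad S_\sigma=R+b(R)\,\psi(\theta/\delta).\tag{10}$$
Call $\sigma$ *balanced* if all its partial sums have magnitude at most $3\sqrt n$. Let $\mathrm e_1,\mathrm e_2$ be the coordinate vectors, and let $w^\circ=3\mathrm e_1$.

**Lemma 4.1:** *If $c$ is below an absolute constant and $\sigma$ is balanced, there is a smooth $f_\sigma:\mathbb R^2\to\mathbb R$ with $|\nabla f_\sigma|=S_\sigma$ and $\|\nabla^2f_\sigma-\mathrm I\|_{\rm op}\le Cc$ everywhere, and*
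$$\Big|\nabla f_\sigma(w^\circ)-w^\circ-\frac{c\delta}3Z\,\mathrm e_2\Big|\le Cc^2\delta.\tag{11}$$

*Proof:* See Appendix C. ∎

**Theorem 4.1:** *Let $d\ge3$, $K\ge2$, and $\kappa>1$. There is $c_1>0$, depending only on $\kappa$ and $\rho_1$, such that*
$$T^*(\epsilon)\ge c_1(\Gamma/\epsilon)^{2/3}\qquad\text{whenever }0<\epsilon\le c_1\min\{\Gamma,E_0\}.$$
*Moreover, for $\zeta\le c_1$, any scheme with the guarantee of Theorem 3.1 needs at least $c_1\zeta^{-4/3}$ rounds.*

*Proof:* See Appendix D. ∎

Together with (9), this gives $T^*(\epsilon)=\Theta(\epsilon^{-2/3})$ as $\epsilon\to0$, for fixed parameters with $\Gamma>0$. Equivalently, the minimax optimality gap after $T$ rounds is $\Theta(T^{-3/2})$.

### B. Deterministic Schemes

**Theorem 4.2:** *Let $\kappa>1$ and $\chi=(\kappa-1)/(\kappa+1)$. Suppose a deterministic scheme uses $T$ rounds, where*
$$T+2\le\exp\big((d-1)\chi^2/36\big).$$
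*Then there are identical local losses satisfying Assumptions 1 and 2 for which $F(\hat w)-F^*\ge E_0/\kappa$.*

*Proof:* See Appendix E. ∎

On the same class of losses, Corollary 3.1 reaches any gap $\epsilon\le E_0$ in $\Pi(1+\ln(E_0/\epsilon))$ rounds by using one device. Randomization thus gives an exponential saving.

## V. Conclusions

The two statistics that over-the-air FL uses for power control suffice to train the model and to recover each device's gradient. We determined the optimal dependence on accuracy for both tasks and showed that polynomial dependence on the dimension requires randomization.

Three problems remain. First, the polynomial $\Pi$ is large and has not been optimized. Algorithm 1 establishes what the reports reveal, but it is not a practical replacement for aggregation. Second, our analysis requires full-batch gradients, whereas [2] allows mini-batches, whose squared norms are biased by the sampling variance. Third, the lower bounds concern one local step. Whether several local steps can improve the exponent $2/3$ is open.

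## Appendix A: Proof of Lemma 3.1

Let $\|v\|_+^2=\|v\|^2+|v(0)|^2$. From the definition of $q_s$, for $0\le s-t\le1$,
$$\|q_s\|_+^2\le2e^{-as},\qquad\|q_s-q_t\|_+^2\le C(s-t)e^{-as}.\tag{12}$$
Summing over unit intervals also gives $\sum_Ih_Iq_{s_I}(t)\le1+\sum_{l\ge0}e^{-l}<3$ for every $t$.

*Finite differences.* Condition on $u$, and let $V=\mathcal Df$. The Jacobian $M$ of $V$ has $j$-th row $(p_j^+-p_j^-)^T/(2\delta)$, where $p_j^\pm=\nabla f(x+\delta u^{j\pm})$. Each row has norm at most one and is $(1/\delta)$-Lipschitz. Hence
$$\|M\|_{\rm op}\le\sqrt d,\qquad\|M(x)-M(y)\|_{\rm op}\le\sqrt d\,\min\{2,|x-y|/\delta\}.\tag{13}$$
The entry $V_j$ averages $\partial_jf$ over a segment within distance $\delta\sqrt d$ of $x$. The entry $(\mathcal Dg)_j$ is the product of the $j$-th row of $M$ with $(p_j^++p_j^-)/2$. Therefore
$$|V-\nabla f|\le d\delta,\qquad|\mathcal Dg-M\nabla f|\le2d\delta,\tag{14}$$
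where the second bound includes the permitted evaluation errors. Averaging over $u$ gives $\mathbb EV=\nabla f_\delta$ and $\mathbb EM=H_\delta$.

*Integration by parts.* Evaluate these quantities along $x(t)$, and put $\xi=M\nabla f$. Since $V(x(t))$ is bounded and Lipschitz, $V=\mathcal A^*[(1+a)V-Mx']$. It follows that
$$\mathcal A^*[\xi-(1+a)x']=V+\mathcal A^*\big[(M-(1+a)\mathrm I)r\big]-(1+a)\mathcal A^*[V-\nabla f].$$
Define the sampling noise
$$\mathcal N=\sum_I\Big(h_I\,\xi(s_I)q_{s_I}-\int_I\xi(s)q_s\,ds\Big).$$
We have $\|\xi\|_\infty\le\sqrt d(1+\|z\|_\infty)$. By (12) and the choice of $J$, this gives $\|\int_J^\infty\xi(s)q_s\,ds\|_+\le\Pi\delta$. Using (14), we obtain
$$\hat P=\nabla f(x)+\mathcal A^*\big[(M-(1+a)\mathrm I)r\big]+\mathcal N+\mathcal E,\qquad\|\mathcal E\|_+\le\Pi\delta,\tag{15}$$
where the bound on $\mathcal E$ holds for every realization.

*Sampling noise.* Given $u$, the terms of $\mathcal N$ are independent and centered. Consider a cell $I$ with left endpoint $t$ and length $h$. Its term has second moment at most
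$$h\int_I\|\xi(s)q_s-\xi(t)q_t\|_+^2\,ds.\tag{16}$$
Let $e(s)=|x(s)-x_*(s)|$, so that $|\nabla f(x(s))|\le1+e(s)$. By (13),
$$|\xi(s)|\le\sqrt d\,(1+e(s)),\qquad|\xi(s)-\xi(t)|\le2\sqrt d\,\Big(\frac{|x(s)-x(t)|}\delta+e(s)\Big).$$
Also $|x(s)-x(t)|^2\le h\int_I|x'|^2$. With (12), these bounds show that (16) is at most
$$Cd\int_Ie^{-as}\Big(h^2+e(s)^2+\frac{h^3}{\delta^2}|x'(s)|^2\Big)ds.$$
The cell lengths satisfy $h\le\delta$ and $h^3/\delta^2\le\min\{1,\delta^2e^{as/2}\}$. We use $|x'|^2\le2+2|x'-x_*'|^2$, sum over the cells, and apply (3). This gives
$$\mathbb E\|\mathcal N\|_+^2\le Cd\big(\delta^2/a+\kappa^2\|r\|^2\big).\tag{17}$$

*Conclusion.* Adding $x'$ to (15) and averaging gives $\mathbb E\hat G=G_\delta(z)-a\mathcal A^*r+\mathbb E\mathcal E$, which proves (5). Bounds (13), (15), and (17) prove (6). They also prove (7), since $|\mathcal A^*v(0)|\le\|v\|$ by the Cauchy–Schwarz inequality. Finally, (8) follows from (4), (14), the bound on $\|\xi\|_\infty$, and $\|x'\|_\infty\le2\|z\|_\infty$. ∎

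## Appendix B: Proof of Lemma 3.2

Let $Q(z)=\frac12\|r(z)\|^2$, and define
$$\Psi(z,m)=Q(z)+\frac1{2\alpha}\|m+\eta r(z)\|^2 .$$
Condition on the state at iteration $i$ and omit this index. Write $r=r(z)$, $r^+=r(z+m)$, $X=\|r\|$, and $Y=\|m\|$. Put $\omega=\eta/\alpha$, so that $\omega\ge16$ and $\eta\omega=\mu/100$. The symbol $\lesssim$ denotes an inequality that holds up to an additive term $\Pi\delta(X+Y+\delta)$.

With $D=-8\eta m+\eta(r^+-r)$, the change in $\Psi$ is
$$\big[Q(z+m)-Q(z)-\langle m,\hat G\rangle\big]-\eta\langle r,\hat G\rangle+\frac{\langle m+\eta r,D\rangle}\alpha+\frac{\|D-\alpha\hat G\|^2}{2\alpha}.\tag{18}$$
By (2), $\|D\|\le10\eta Y$ and $\|r(z+\upsilon m)-r\|\le2Y$ for $\upsilon\in[0,1]$. We bound the four terms in turn.

For the first term, define $r_\delta$ and $Q_\delta$ by replacing $f$ with $f_\delta$. Then $\|r_\delta(\tilde z)-r(\tilde z)\|\le\Pi\delta$ for every $\tilde z$. Differentiating under the integral gives
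$$\frac{d}{d\upsilon}Q_\delta(z+\upsilon m)=\big\langle r_\delta-\mathcal A^*[(\mathrm I-H_\delta)r_\delta],\,m\big\rangle,$$
where the right side is evaluated at $z+\upsilon m$. Hence $Q(z+m)-Q(z)\lesssim\int_0^1\langle G_\delta(z+\upsilon m),m\rangle\,d\upsilon$. By (5),
$$\mathbb E\big[Q(z+m)-Q(z)-\langle m,\hat G\rangle\big]\lesssim a(X+2Y)Y.$$

For the second term, the operator $\mathcal A^*(\mathrm I-H_\delta)$ has norm at most $1-\mu$ along every path. Thus $\langle r,G_\delta(z+\upsilon m)\rangle\ge\mu X^2-4XY$, and (5) gives
$$-\eta\,\mathbb E\langle r,\hat G\rangle\lesssim-\eta(\mu-a)X^2+5\eta XY.$$

The third term is at most $-6\omega Y^2+10\eta\omega XY$. For the fourth, (6) gives
$$\mathbb E\frac{\|D-\alpha\hat G\|^2}{2\alpha}\lesssim100\eta\omega Y^2+\eta\mu\Big(\frac{X^2}8+\frac{Y^2}2\Big).$$

Adding the four bounds, we obtain
$$\mathbb E\Psi_{i+1}-\Psi_i\lesssim-\tfrac34\eta\mu X^2-4\omega Y^2+0.12\,\mu XY .$$
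By the AM–GM inequality, $\frac14\eta\mu X^2+2\omega Y^2\ge0.14\,\mu XY$. Young's inequality absorbs the suppressed additive term, leaving
$$\mathbb E\Psi_{i+1}-\Psi_i\le-\tfrac14\eta\mu X^2-\omega Y^2+\Pi\delta_i^2 .$$
Since $\Psi_i\le X^2+\omega Y^2/\eta$, taking full expectations gives
$$\mathbb E\Psi_{i+1}\le(1-2\vartheta)\,\mathbb E\Psi_i+\Pi(1-\vartheta)^i.$$
We have $\Psi_0\le1/a$ and $1/\vartheta\le\Pi$. Induction now gives $\mathbb E\Psi_i\le\Pi(1-\vartheta)^i$. The lemma follows from $Q\le\Psi$. ∎

## Appendix C: Proof of Lemma 4.1

Write $S=S_\sigma$, $y=\theta/\delta$, and $B(R)=\delta^{-2}\int_1^Rb$. The $l$-th bump contributes $c\sigma_l/\sqrt n$ to $B$. Thus $|B|\le3c$ and $B(3)=cZ$. For $R\ge1$, we seek
$$f=\tfrac12R^2+\delta^2\big(B(R)\psi(y)+X(R,y)\big),\qquad X(1,\cdot)=0.$$
Then $f_\theta=\delta(B\psi'+X_y)$ and $f_R=S+\delta^2X_R$. The required equation $f_R=\sqrt{S^2-f_\theta^2/R^2}$ becomes
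$$X_R+\Phi(R,y,X_y)=0,\tag{19}$$
where
$$\Phi(R,y,P)=\frac{U^2}{R^2\big(S+\sqrt{S^2-\delta^2U^2/R^2}\big)},\qquad U=B\psi'(y)+P .$$

*Existence.* Suppose $|P|\le c$ and $c$ is small. The quantities $U,U_y,U_{yy},S-R,S_y,S_{yy}$ are all $O(c)$. The factor multiplying $U^2$ in $\Phi$ is $O(R^{-3})$, as are its first two derivatives in $(y,P)$. Hence
$$|\Phi_y|+|\Phi_{yy}|\le\frac{Cc^2}{R^3},\qquad|\Phi_P|+|\Phi_{yP}|\le\frac{Cc}{R^3},\qquad|\Phi_{PP}|\le\frac C{R^3}.$$
The characteristics of (19) satisfy $y'=\Phi_P$ and $P'=-\Phi_y$, with $(y,P)=(y_0,0)$ at $R=1$. Let $j=\partial y/\partial y_0$ and $W=j^{-1}\partial P/\partial y_0$. While $j>0$,
$$W'=-\Phi_{yy}-2\Phi_{yP}W-\Phi_{PP}W^2,\qquad(\ln j)'=\Phi_{yP}+\Phi_{PP}W,$$
with $W(1)=0$ and $j(1)=1$. As long as $|P|,|W|\le c$, integration gives $|P|,|W|\le Cc^2$ and $|\ln j|\le Cc$. For small $c$ we have $Cc^2<c$, so these bounds persist for all $R\ge1$.

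It follows that $y_0\mapsto y$ is a diffeomorphism for every $R$. The method of characteristics yields a global smooth solution of (19) with
$$|X_y|+|X_{yy}|\le Cc^2 .$$
Characteristics starting outside an interval that contains the support of $\psi$ are stationary, and $X=0$ on them. Also, $B=X=0$ near $R=1$. Thus $f$ is smooth across $\theta=\pm\pi$ and extends smoothly by $R^2/2$ to $R\le1$. It satisfies $|\nabla f|=S$ everywhere.

*Hessian.* We have $f_R=R+O(c)$, $f_\theta=O(c\delta)$, and $f_{\theta\theta}=B\psi''+X_{yy}=O(c)$. Moreover, $S_R=1+O(c)$ and $S_\theta=O(c/(n\delta))=O(c)$. Differentiating $f_R^2=S^2-f_\theta^2/R^2$ in $\theta$ gives $f_{R\theta}=O(c)$. Differentiating it in $R$ then gives $f_{RR}=1+O(c)$. In the polar orthonormal frame, the Hessian is
$$\begin{pmatrix}f_{RR}&f_{R\theta}/R-f_\theta/R^2\\ f_{R\theta}/R-f_\theta/R^2&f_R/R+f_{\theta\theta}/R^2\end{pmatrix}=\mathrm I+O(c).$$

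*Gradient at $w^\circ$.* At $(R,\theta)=(3,0)$, we have $S=3$ and $f_\theta=\delta(cZ+O(c^2))$. Hence $f_R=3+O(c^2\delta^2)$. Since $\nabla f(w^\circ)=(f_R,f_\theta/3)$, this proves (11). ∎

## Appendix D: Proof of Theorem 4.1

Multiplying the losses, $\Gamma$, $E_0$, and $\epsilon$ by a common factor, we may assume $(\mu+L)/2=1$. Identify $\mathbb R^2$ with a plane orthogonal to $\mathbf 1$, and write $w=w_\parallel+w_\perp$ accordingly. For balanced $\sigma$, set
$$F_1(w)=f_\sigma(w_\parallel)+\tfrac12|w_\perp|^2,\qquad F_k(w)=\tfrac12\Big|w-\frac{w^\circ}{1-\rho_1}\Big|^2\quad(k\ge2).$$
Choose $c$, depending only on $\kappa$, so small that these losses satisfy Assumption 1 and are $\frac12$-strongly convex.

*The reports hide $Z$.* Device 1 reports $\mathbf 1^Tw$ and $(S_\sigma(w_\parallel)^2+|w_\perp|^2)^{1/2}$. By (10), these depend on at most one sign, whose index is determined by $w$. The other reports do not depend on $\sigma$. These formulas also make sense for unbalanced $\sigma$, so any scheme can be run with $\sigma$ uniform on $\{\pm1\}^n$.

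Suppose $T\le n/2$. Given the scheme's randomness and the signs it has touched, at least $n/2$ signs remain independent and uniform. Their sum takes values spaced by two, each with probability at most $\sqrt{2/n}$. For $n\ge8$, every estimator $\hat Z$ therefore satisfies
$$\Pr\Big(|\hat Z-Z|\le\frac1{50}\Big)\le\Big(\frac{\sqrt n}{50}+1\Big)\sqrt{\frac2n}<\frac45.\tag{20}$$
By Kolmogorov's inequality, $\sigma$ is balanced with probability at least $8/9$.

*An accurate model reveals $Z$.* For balanced $\sigma$, we have $\nabla F(w^\circ)=\rho_1(\nabla F_1(w^\circ)-w^\circ)$, $\nabla^2F=\mathrm I+O(c)$, and $|Z|\le3$. Reducing $c$ if necessary, (11) gives
$$\Big|w^*-w^\circ+\frac{\rho_1c\delta}3Z\,\mathrm e_2\Big|\le\frac{\rho_1c\delta}{300}.\tag{21}$$
By strong convexity, the heterogeneity is at most
$$\sum_k\rho_k|\nabla F_k(w^\circ)|^2=\frac{9\rho_1}{1-\rho_1}=:\Gamma_0,$$
and $F(w^\circ)-F^*\le|\nabla F(w^\circ)|^2\le2(\rho_1c\delta)^2$.

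Present the scheme with the losses $A\,F_k(w^\circ+w/\sqrt A)$, where $A=\Gamma/\Gamma_0$. They have the same curvature bounds and heterogeneity at most $\Gamma$. Put $\epsilon'=\epsilon/A$, and take the largest $n$ for which
$$\sqrt{40\epsilon'}\le\rho_1c\,n^{-3/4}/300 .$$
If $c_1$ is small, then $n\ge8$ and $n/2\ge c_1(\Gamma/\epsilon)^{2/3}$. By the maximality of $n$, the initial gap is at most $C\epsilon\le E_0$. Thus Assumption 2 holds.

Return to the unscaled coordinates. For each balanced $\sigma$, Markov's inequality shows that an $\epsilon$-accurate scheme has gap at most $10\epsilon'$ with probability at least $9/10$. In that event $|\hat w-w^*|\le\sqrt{40\epsilon'}$. By (21), the estimator
$$\hat Z=-\frac{3\,\mathrm e_2^T(\hat w-w^\circ)}{\rho_1c\delta}$$
is then within $1/50$ of $Z$. It succeeds with probability at least $\frac89\cdot\frac9{10}=\frac45$. By (20), $T>n/2$.

*An accurate gradient reveals $Z$.* Since $|\nabla F_1(w^\circ)|=3$, the guarantee of Theorem 3.1 gives error at most $\sqrt{90}\,\zeta$ with probability at least $9/10$. Take the largest $n$ with $\sqrt{90}\,\zeta\le cn^{-3/4}/300$. For small $c$, (11) shows that $3\,\mathrm e_2^T\hat p/(c\delta)$ is then within $1/50$ of $Z$. Again (20) forces $T>n/2\ge c_1\zeta^{-4/3}$. ∎

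## Appendix E: Proof of Theorem 4.2

We use two published facts.

1. For $v$ uniform on the unit sphere of $\mathbb R^m$, a unit vector $\mathrm e$, and $0\le t<1$, one has $\Pr(v^T\mathrm e\ge t)\le e^{-mt^2/2}$ [16, Lemma 2.2].

2. Finitely many points $x_i$, values $f_i$, and gradients $p_i$ are interpolated by a convex function with $\ell$-Lipschitz gradient if and only if
$$f_i-f_j-p_j^T(x_i-x_j)\ge\frac{|p_i-p_j|^2}{2\ell}\quad\text{for all }i,j$$
[17, Corollary 1].

Normalize so that $\mu=1-\chi$ and $L=1+\chi$, and put $G^2=2\mu E_0$. For every device, answer each broadcast $w$ with the following values of the pair (1):
$$\mathbf 1^Tw,\qquad\sqrt{G^2+|w|^2}.\tag{22}$$
These answers fix the broadcasts and the output of the scheme. Together with the origin, they form a set $\mathcal W$ of at most $T+2$ points.

By the first fact and a union bound, there is a unit vector $v\perp\mathbf 1$ with
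$$|v^T(w-w')|\le\frac\chi3|w-w'|\qquad\text{for all }w,w'\in\mathcal W.\tag{23}$$
Indeed, a uniform $v$ fails with probability at most $(T+2)(T+1)e^{-(d-1)\chi^2/18}<1$.

Let $\phi'(t)=\sqrt{G^2+t^2}-t$, so that $-2<\phi''<0$. The function $f_v(w)=\frac12|w|^2+\phi(v^Tw)$ produces exactly the answers (22). It is not convex, but we show that its data on $\mathcal W$ extend to an admissible loss.

Put $\tilde f=f_v-\frac\mu2|w|^2=\frac\chi2|w|^2+\phi(v^Tw)$. For $w,w'\in\mathcal W$ and $D=w-w'$, (23) gives
$$\tilde f(w)-\tilde f(w')-\nabla\tilde f(w')^TD\ge\Big(\frac\chi2-\frac{\chi^2}9\Big)|D|^2\ge\frac{14\chi}{36}|D|^2 .$$
Also, $\nabla\tilde f(w)-\nabla\tilde f(w')=\chi D-s(v^TD)v$ for some $s\in[0,2]$. Therefore
$$\frac{|\nabla\tilde f(w)-\nabla\tilde f(w')|^2}{4\chi}\le\frac{\chi^2+4\chi^2/9}{4\chi}|D|^2=\frac{13\chi}{36}|D|^2 .$$
The second fact applies with $\ell=2\chi$. Adding $\frac\mu2|w|^2$ to the interpolant gives a $\mu$-strongly convex function $F$ with $L$-Lipschitz gradient and $\nabla F=\nabla f_v$ on $\mathcal W$.

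Give this loss to every device. The heterogeneity is zero, and $F(0)-F^*\le G^2/(2\mu)=E_0$. The scheme receives the answers (22), so its output lies in $\mathcal W$ and satisfies
$$F(\hat w)-F^*\ge\frac{|\nabla F(\hat w)|^2}{2L}\ge\frac{G^2}{2L}=\frac{E_0}\kappa.\qquad∎$$
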